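\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\reg}{\mathsf{Regret}}
\newcommand{\rev}{\mathsf{rev}}
\newcommand{\REV}{\mathrm{REV}^{\star}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Est}{\mathsf{Est}}

\title{Collusion-aware Contextual Pricing with Perfectly Patient Buyers:\\ A Cube-Root Law}
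\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller sets reserve prices in $T$ contextual second-price auctions without knowing the buyers' mean vector or their non-parametric noise distribution. Known regret bounds for this problem assume that buyers discount the future, or that they follow one designated equilibrium. We remove both assumptions. Our $N\ge2$ buyers are perfectly patient, may observe and discuss everything that happened in earlier auctions, and may collude by rewarding and punishing one another. We propose a policy that holds each buyer to a pledged bid distribution and compensates him for fluctuations in his rivals' bids. Given a tolerance $\varepsilon\ge0$, its regret is $\mathcal{O}(T^{4/5}\log T+T^{2/3}\varepsilon^{1/3})$ under \emph{every} strategy profile from which no buyer can gain more than $\varepsilon$ in total by deviating, and truthful bidding is an approximate equilibrium. We also prove a lower bound of order $T^{2/3}\varepsilon^{1/3}$ for all approximately truthful policies. The two bounds match up to constant factors once $\varepsilon$ is at least of order $T^{2/5}\log^3T$. In particular, the optimal regret at tolerance $\sqrt T$ is $\Theta(T^{5/6})$.
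\end{abstract}

\section{Introduction}

We ask whether a seller can learn to price from buyers who are as patient as she is and who are free to collude. The question arises in online advertising, where a few large advertisers meet in a very long sequence of auctions. They have little reason to value one impression less because it arrives a few hours after another, and they have ample opportunity to respond to each other's bids.

We work in the model of \citet{gjl}. In each period $t\le T$ an item with a public context $x_t\in\R^d$ is sold to $N\ge2$ buyers in a second-price auction with reserves. A buyer's valuation is $\langle\beta,x_t\rangle$ plus private noise drawn from a non-parametric distribution $F$. The seller knows neither $\beta$ nor $F$. Her regret is measured against a clairvoyant seller who sets the optimal reserve for each context and faces truthful bids.

\citet{gjl} obtain regret $\widetilde{\mathcal O}(\sqrt T)$ with their NPAC-S policy, which occasionally isolates a buyer and offers him a random price. Their analysis needs buyers to discount at a rate $\eta<1$. It also measures the benefit of a lie only by its effect on later reserves, so it does not cover rivals who react to the lie. \citet{kn} dispense with discounting, but their guarantee concerns the truthful equilibrium. Repeated auctions have many other equilibria \citep{aoyagi,sh}. For instance, patient buyers can take turns at winning cheaply and punish a defector by outbidding him from then on. Rare isolation periods do little to disturb such an arrangement.

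We seek a policy with low regret in \emph{all} equilibria, exact or approximate, when $\eta=1$. Three difficulties arise. (i) A cartel can imitate truthful buyers from a market with lower valuations, and no statistical test can tell the two apart. (ii) A member who returns to truthful bidding is noticed by his partners long before he is noticed by the seller. (iii) Without shape restrictions on $F$, the optimal reserve can depend on fine features of $F$ that buyers can hide at almost no cost.

\textbf{Main contribution.} We design the \emph{Pledge-and-Audit} policy (PLAUD). After a short learning phase, the buyers simultaneously commit to bid distributions. A buyer who says nothing is committed to the distribution estimated from his own bids. The seller audits each buyer against his pledge, sets his reserve from the pledge of a rival, and ends by handing out a small number of free items as compensation. Once the pledges are made, a buyer's rivals have almost no influence on his utility, so they can neither reward nor punish him.

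Theorem~\ref{thm:upper} shows that PLAUD has regret $\mathcal O(T^{4/5}\log T+T^{2/3}\varepsilon^{1/3})$ in every $\varepsilon$-equilibrium. To our knowledge, this is the first sublinear regret bound for learning reserves from a fixed set of undiscounted buyers that holds in all approximate equilibria. Buyers may overbid, and they need not know $\beta$ or $F$. Theorem~\ref{thm:lower} shows that the term $T^{2/3}\varepsilon^{1/3}$ is unavoidable for any policy under which truthful bidding is an approximate equilibrium. This determines the minimax regret for a wide range of $\varepsilon$ (Corollary~\ref{cor:minimax}). It also shows that $\sqrt T$ regret is out of reach for such policies even when buyers overlook only gains of constant size.

\textbf{Related literature.} Table~\ref{table} compares the closest results on learning to price, and Appendix~\ref{app:lit} discusses other work. \citet{amin13} show that linear regret is unavoidable against a single patient buyer. Discounting has since been a standard assumption \citep{amin14,gjm,gjl}. From \citet{gjl} we take the valuation model, the benchmark, random isolation and the estimator. From \citet{kn} we take the idea of computing a buyer's reserve from the data of other buyers. That idea removes a buyer's direct influence on his own prices, but not the influence he has through his rivals' responses.

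Our audit descends from the quota mechanisms of \citet{js} and \citet{et}. The latter test each player's reports conditionally on those of the others, and simulate the reports of a player who fails. Closest to our design are the guaranteed-utility mechanisms of \citet{clrt} and \citet{csoka}. In the latter, players first report their distributions, the externality of each later report is accounted for player by player, and a player who overdraws an account is excluded. These mechanisms bound the players' utilities from below, and they do not require the reported distributions to be true. A seller also needs an upper bound on utilities, and reports that are accurate enough to set reserves. Establishing these two properties is the main part of our analysis.

\begin{table}[tbh]\footnotesize\centering
\begin{tabular}{lcccc}
\toprule
Policy & Noise & Patient buyers & Covers collusion & Regret (up to logs)\\
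\midrule
LEAP \citep{amin14} & None & No & (one buyer) & $T^{2/3}$\\
SCORP \citep{gjm} & MHR & No & No & $T^{2/3}$\\
NPAC-S \citep{gjl} & Non-parametric & No & No & $\sqrt T$\\
HO-SERP \citep{kn} & MHR & Yes & No & $\sqrt T$\\
PLAUD (Theorem~\ref{thm:upper}) & Non-parametric & Yes & Yes & $T^{4/5}+T^{2/3}\varepsilon^{1/3}$\\
\bottomrule
\end{tabular}
\caption{\footnotesize Contextual pricing against strategic buyers. MHR stands for monotone hazard rate. Noise assumptions and rates of earlier policies are as tabulated by \citet{gjl}.}
\label{table}
\end{table}

\section{Preliminaries}\label{sec:model}

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $u^+=\max\{u,0\}$, and $\I\{\cdot\}$ for an indicator. For a function $g$ on $[0,1]$, $\norm{g}$ is its $L^2$ norm. We identify a distribution with its cumulative distribution function (cdf). Buyer indices are cyclic, so buyer $N+1$ is buyer $1$.

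\textbf{Buyer valuation model.} Contexts are drawn independently from a distribution $\mathcal D$ on $\mathcal X\subseteq[-1,1]^d$ whose covariance matrix has smallest eigenvalue at least $\lambda_0>0$. Buyer $i$ values item $t$ at $v_{i,t}=\langle\beta,x_t\rangle+z_{i,t}$. The noise terms $z_{i,t}$ are independent of each other and of the contexts, and have cdf $F$. We assume that $\norm{\beta}_1\le B$, that $F$ has a density bounded by $c_f$, and that valuations lie in $[0,1]$ for every $x\in\mathcal X$. This forces $c_f\ge1$. The noise need not be centered, and its density need not be bounded from below.

We call the conditional cdf $P(y|x)=F(y-\langle\beta,x\rangle)$ a \emph{model}, and we let $\M$ be the set of all models that satisfy these conditions. The true model is $P^\star$, and an \emph{instance} is a pair $(P^\star,\mathcal D)$. The seller knows $T$, $N$, $\mathcal X$, $B$ and $c_f$. Every $P\in\M$ satisfies $P(y|x)\le c_fy$, and hence
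\begin{equation}\label{eq:mean}
\int_0^1(1-P(y|x))\,dy\ \ge\ \frac1{2c_f}.
\end{equation}

\textbf{Repeated contextual second price auctions with reserves.} In period $t$ everyone sees $x_t$, and each buyer submits a bid $b_{i,t}\in[0,1]$. At the same time the seller chooses, possibly at random, a set of participants and a reserve for each of them. A participant's \emph{price} $p_{i,t}$ is the maximum of his own reserve and the bids of the other participants. He wins and pays $p_{i,t}$ if $b_{i,t}>p_{i,t}$. A period with one participant is an \emph{isolation} period. The seller may also give an item away, and between periods she may invite sealed, simultaneous messages. She commits to her policy in advance.

\textbf{Buyers' bidding behavior.} Under a strategy profile $\sigma$, buyer $i$ has the undiscounted utility
\[
U_i(\sigma)=\E\sum_{t=1}^T(v_{i,t}-p_{i,t})\,\I\{i\text{ wins item }t\},
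\]
where a free item has price $0$. Strategies may depend on the instance. Buyers randomize through seeds drawn before period $1$. Each has a private seed, and they may also receive arbitrarily correlated ones. All seeds are independent of the contexts, the noise and the seller's randomization. Each buyer remembers the contexts and his own valuations. Between periods, buyers may exchange messages and observe any part of the past, including each other's bids, valuations and sealed messages.

There are two restrictions. Buyers make no side payments. Also, within a period a buyer learns only $x_t$ and his own valuation before he bids, as is natural in real-time bidding. Formally, let $\F_t$ be generated by the seeds, everything that happened before period $t$, and $x_t$. Then $b_{i,t}$ is a function of $\F_t$ and $v_{i,t}$.

\begin{definition}[$\varepsilon$-Equilibrium]
A profile $\sigma$ is an \emph{$\varepsilon$-equilibrium} if $U_i(\sigma_i',\sigma_{-i})\le U_i(\sigma)+\varepsilon$ for every buyer $i$ and every strategy $\sigma_i'$. In the \emph{truthful profile}, all buyers bid their valuations and send no messages.
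\end{definition}

Threats need not be credible under this definition, so a guarantee for all $\varepsilon$-equilibria also covers every refinement. The tolerance applies to the whole horizon. A natural value is $\varepsilon=\sqrt T$, the scale of the random fluctuations in a buyer's total utility.

\section{Benchmark and Seller's Regret}\label{sec:benchmark}

For a model $P$ and a reserve $r\in[0,1]$, define
\begin{equation}\label{eq:rho}
\rho_P(r|x)=\int_0^r\big(NP(y|x)^{N-1}-(N-1)P(y|x)^N\big)\,dy-rP(r|x)^N,
\end{equation}
and let $\gap_P(r|x)=\max_{r'}\rho_P(r'|x)-\rho_P(r|x)$.

\begin{proposition}[{\citealp[Proposition 1]{gjl}}]\label{prop:rev}
If all buyers bid truthfully and face a common reserve $r$, the expected revenue at context $x$ is $\E[v^-\mid x]+\rho_{P^\star}(r|x)$, where $v^-$ is the second-highest valuation.
\end{proposition}

The benchmark revenue in period $t$ is $\REV_t=\E[v^-\mid x_t]+\max_r\rho_{P^\star}(r|x_t)$. If $\rev_t$ is the payment collected in period $t$, then the regret of a policy under the profile $\sigma$ is
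\[
\reg(\sigma)=\sum_{t=1}^T\E\big[\REV_t-\rev_t\big].
\]

This benchmark is meant for a seller who wants buyers to bid their valuations. A seller who can extract entry fees from patient buyers may earn more, and faces a different problem. We therefore compare policies as follows.

\begin{definition}[Minimax Regret]\label{def:minimax}
A policy is \emph{$\varepsilon$-truthful} if the truthful profile is an $\varepsilon$-equilibrium on every instance. Let $\mathcal R(T,\varepsilon)$ be the infimum over $\varepsilon$-truthful policies of the supremum of $\reg(\sigma)$ over all instances, all information structures allowed in Section~\ref{sec:model}, and all $(N+1)\varepsilon$-equilibria $\sigma$.
\end{definition}

Thus truthful bidding must be stable, and every behavior that is comparably stable must yield low regret. The factor $N+1$ can be replaced by any larger constant without affecting our results.

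\section{The PLAUD Policy}\label{sec:policy}

We first describe the policy, then explain the role of each component, and finally state its regret bound. The policy has one parameter $\Delta$, and throughout we assume that
\begin{equation}\label{eq:range}
T^{-1/5}\log T\ \le\ \Delta\ \le\ \frac1{16c_fN}\qquad\text{and}\qquad T\ge T_0 ,
\end{equation}
where $T_0$ depends only on $N,d,B,c_f,\lambda_0$. The letter $C$ denotes constants that depend only on $N$ and $c_f$ and may change from line to line. We set
\[
n=\lceil\Delta T\rceil,\qquad \tau=\Delta^3T,\qquad a=\frac{\Delta}{32c_f^2N^2},\qquad K_0=4N\Delta^2T.
\]

\textbf{The PLAUD policy.} Algorithm~\ref{alg} has a learning phase $E_1$ of $n$ periods, a selling phase $E_2$ of $T-(N+1)n$ periods, and a settlement phase $E_3$ of $Nn$ periods. It has four components.

\emph{(i) Pledges.} At the end of $E_1$ each buyer $i$ is bound to a model $P_i\in\M$, called his \emph{pledge}. He may name it in a sealed message. Otherwise the seller applies the following estimator $\Est$ to his bids $(b_t)_{t\in E_1}$. Let $\widehat\beta$ be the slope of the least-squares regression of $b_t$ on $x_t$ with an intercept, and let $\widehat F$ be the empirical cdf of $b_t-\langle\widehat\beta,x_t\rangle$. From a fixed finite $1/T$-net of $\M$ in the supremum norm, $\Est$ returns the element closest to $\widehat F(y-\langle\widehat\beta,x\rangle)$. We write $S_i=1-P_i$ and $S^\star=1-P^\star$.

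\emph{(ii) Random reserves and isolation.} Let $\widehat r_j(x)$ be the smallest maximizer of $\rho_{P_j}(\cdot|x)$. Buyer $i$'s reserve is drawn from the distribution $Q_i(\cdot|x)$ that has density
\begin{equation}\label{eq:igw}
\frac{\Delta}{2\big(\Delta+\gap_{P_{i+1}}(y|x)\big)},\qquad y\in[0,1],
\end{equation}
and places its remaining mass at $\widehat r_{i+1}(x)$. With probability $\Delta$ the auction is replaced by an isolation period.

\emph{(iii) Audits.} A buyer is \emph{active} until he is expelled. The \emph{effective bid} $\tilde b_{j,t}$ equals $b_{j,t}$ while $j$ is active. Afterwards it is a stand-in that the seller draws from $P_j(\cdot|x_t)$ and includes in the other buyers' reserves. For $y<1$, let
\begin{align*}
G_{i,t}(y)&=(1-\Delta)\,Q_i(y|x_t)\prod_{j\ne i}\I\{\tilde b_{j,t}\le y\}+\frac{\Delta y}N,\\
\bar G_{i,t}(y)&=(1-\Delta)\,Q_i(y|x_t)\prod_{j\ne i}P_j(y|x_t)+\frac{\Delta y}N .
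\end{align*}
The first is the cdf of buyer $i$'s price given the effective bids. The second is the cdf that his rivals' pledges promise him. Define the residual $\xi_{j,t}(y)=\I\{\tilde b_{j,t}\le y\}-P_j(y|x_t)$ and, for $i\ne j$, the measure
\[
\mu_{ij,t}(dy)=(1-\Delta)\,Q_i(y|x_t)\prod_{k<j,\,k\ne i}\I\{\tilde b_{k,t}\le y\}\prod_{k>j,\,k\ne i}P_k(y|x_t)\,dy
\]
on $[0,1]$. Replacing the factors of the product one at a time gives
\begin{equation}\label{eq:telescope}
\big(G_{i,t}(y)-\bar G_{i,t}(y)\big)\,dy=\sum_{j\ne i}\xi_{j,t}(y)\,\mu_{ij,t}(dy).
\end{equation}
We also let $\mu_{jj,t}$ be the probability measure on $[0,1]$ with cdf $G_{j,t}$ on $[0,1)$. None of the measures $\mu_{1j,t},\dots,\mu_{Nj,t}$ depends on $\tilde b_{j,t}$. The test functions are
\[
\W=\big\{\alpha(1-P)+\alpha'(1-P'):\ P,P'\in\M,\ \alpha,\alpha'\in[-1,1]\big\}.
\]
Buyer $j$ is expelled after the first period $t\in E_2$ in which
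\begin{equation}\label{eq:audit}
\max_{i\in[N]}\ \sup_{w\in\W}\ \sum_{s\in E_2,\,s\le t}\int\big(w\,\xi_{j,s}-a\,w^2\big)\,d\mu_{ij,s}\ >\ \tau .
\end{equation}
Here and below, a function of $(y,x)$ in a term indexed by period $s$ is evaluated at $x=x_s$.

\emph{(iv) Compensation.} Buyer $i$'s \emph{credit} $K_i$ is the projection onto $[0,2K_0]$ of
\begin{equation}\label{eq:credit}
K_0+\sum_{t\in E_2}\int_0^1S_i\,\big(\bar G_{i,t}-G_{i,t}\big)\,dy .
\end{equation}
The sum is the utility that, according to his own pledge, he lost because prices were not as promised. The credit is paid in free items.

\begin{algorithm}[tbh]
\caption{Pledge-and-Audit (PLAUD)}\label{alg}
\small
\begin{algorithmic}[1]
\State \textbf{Learning:} In $E_1$, run second-price auctions with zero reserves.
\State \textbf{Pledges:} Buyers simultaneously submit models $P_i\in\M$. For a silent buyer, set $P_i=\Est((b_{i,t})_{t\in E_1})$.
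\For{$t\in E_2$}
\State Collect bids and draw stand-ins for expelled buyers.
\State \textbf{Isolation:} With probability $\Delta$, choose $i$ uniformly from $[N]$, draw $p_{i,t}$ uniformly from $[0,1]$, and set all other prices to $1$.
\State \textbf{No isolation:} Otherwise, for each $i$ draw $r_{i,t}\sim Q_i(\cdot|x_t)$ and set $p_{i,t}=\max\{r_{i,t},\max_{j\ne i}\tilde b_{j,t}\}$.
\State If an active buyer has $b_{i,t}>p_{i,t}$, sell him the item at price $p_{i,t}$.
\State \textbf{Audit:} Expel every active buyer $j$ for whom \eqref{eq:audit} holds.
\EndFor
\State \textbf{Settlement:} Assign $n$ periods of $E_3$ to each buyer $i$, active or not. In each of them, give him the item for free with probability $K_i\big/\big(n\int_0^1S_i(y|x_t)\,dy\big)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
By \eqref{eq:mean} and \eqref{eq:range}, the probability in the settlement step is at most $16c_fN\Delta\le1$. The seller never pays money or charges a fee, and no buyer pays more than his bid. Compared with NPAC-S, she uses personalized reserves, free items and one round of optional messages. We do not address the cost of computing $\Est$ and the supremum in \eqref{eq:audit}.
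\end{remark}

\textbf{Motivation for design of PLAUD.} The pledge lets a buyer leave a cartel in one step, before his partners can respond. We say that a buyer plays the \emph{honest continuation} if he pledges the result of applying $\Est$ to his valuations in $E_1$, and bids truthfully afterwards. A truthful buyer does so automatically. For $t\in E_2$, define
\[
\ell_{i,t}=(v_{i,t}-p_{i,t})^+-(v_{i,t}-p_{i,t})\,\I\{i\text{ wins item }t\}\ \ge\ 0,\qquad L_i=\E\sum_{t\in E_2}\ell_{i,t}.
\]
This is the utility that buyer $i$ gives up, at the prices he actually faces, by misreporting or by being expelled.

\begin{lemma}[Honest buyers pass the audit]\label{lem:honest}
If buyer $i$ plays the honest continuation, then whatever the others do he is expelled with probability at most $(N+1)/T^2$. In particular, $L_i\le1$.
\end{lemma}

The audit cannot tell whether a pledge is true. It does force a buyer with a false pledge to keep bidding falsely, which is costly. Let $e_i=P_i-P^\star$ be the error of the pledge, and define
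\[
q_{i,t}=\I\{i\text{ is active in }t\}\,e_i(p_{i,t}|x_t)^2,\qquad A_i=\E\sum_{t\in E_2}q_{i,t},\qquad D_i=\E\sum_{t\in E_2}\norm{e_i(\cdot|x_t)}^2 .
\]

\begin{lemma}[Bounding pledge errors by losses]\label{lem:pledge}
Under every strategy profile, $A_i\le8c_fL_i+8\tau$ and $\Delta D_i\le N(16c_f^2L_i+8\tau)$.
\end{lemma}

The audit must tolerate the estimation error of an honest buyer. This leaves rivals room to move a buyer's utility by about $\Delta^2T$, which is far more than $\tau$. Compensation removes this influence up to a term proportional to the buyer's own pledge error. The quadratic term in \eqref{eq:audit} lets us charge that remainder to his losses. Let $U_i^+$ be buyer $i$'s expected utility in $E_2\cup E_3$, and let
\[
V_i=K_0+\E\sum_{t\in E_2}\int_0^1S^\star\,\bar G_{i,t}\,dy .
\]
Contexts in $E_2$ are independent of the pledges, and $\bar G_{i,t}$ does not involve $P_i$. So $V_i$ depends on the profile only through the joint distribution of the \emph{rivals'} pledges.

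\begin{lemma}[Rivals can neither reward nor punish]\label{lem:utility}
Under every strategy profile,
\[
V_i-\tfrac32L_i-C\tau\ \le\ U_i^+\ \le\ V_i-\tfrac12L_i+C\tau .
\]
\end{lemma}

\textbf{Bounding the regret of PLAUD.} The following is our main result.

\begin{theorem}[Regret of PLAUD Policy]\label{thm:upper}
Assume \eqref{eq:range}. On every instance, and under every information structure allowed in Section~\ref{sec:model}:
\begin{enumerate}
\item[(i)] for every $\varepsilon\ge0$, every $\varepsilon$-equilibrium $\sigma$ satisfies
\[
|\reg(\sigma)|\ \le\ C\Big(\Delta T+\frac{\varepsilon}{\Delta^2}\Big);
\]
\item[(ii)] the truthful profile is a $C\Delta^3T$-equilibrium.
\end{enumerate}
In particular, for $\varepsilon\le T$, let $\Delta$ be the point of the interval in \eqref{eq:range} closest to $(\varepsilon/T)^{1/3}$. Then the regret in every $\varepsilon$-equilibrium is $\mathcal O(T^{4/5}\log T+T^{2/3}\varepsilon^{1/3})$.
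\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:upper}. It uses one deviation per buyer, namely a switch to the honest continuation, which requires no knowledge of the instance. The resulting bound \eqref{eq:linear} is linear in the gains from these deviations. It can therefore be averaged over any prior on instances. This gives the same bound on the expected regret in every Bayesian $\varepsilon$-equilibrium, whatever the buyers initially know about $\beta$ and $F$.
\end{remark}

Lemmas~\ref{lem:honest}--\ref{lem:utility} show that losses and pledge errors are small in equilibrium. It remains to turn this into revenue. Isolation controls pledge errors in $L^2$, but the revenue \eqref{eq:rho} depends on the value of the cdf at a single point. The density \eqref{eq:igw} closes this gap by placing reserves, at little cost, wherever a small error could change the seller's decision.

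\begin{lemma}[Bounding single period regret]\label{lem:regret}
For $t\in E_2$ let $Y_t=\sum_{i}\E[\ell_{i,t}+q_{i,t}\mid\F_t]$. Under every strategy profile,
\[
\big|\REV_t-\E[\rev_t\mid\F_t]\big|\ \le\ C\big(\Delta+\sqrt{Y_t/\Delta}\big).
\]
\end{lemma}

\textbf{PLAUD against truthful buyers.} The two parts of Theorem~\ref{thm:upper} together show that the truthful profile has regret $\mathcal O(\Delta T)$. In that profile no message is sent, and the seller learns from bids alone.

\section{A Matching Lower Bound}\label{sec:lower}

The next theorem applies to arbitrary selling mechanisms, with any messages and any (integrable) payments. It uses instances with $\beta=0$ and a fixed context distribution. Let $F_0$ have the quantile function
\[
\Psi_0(u)=\frac1{4(1-u)}\ \text{ for }u\le\tfrac12,\qquad \Psi_0(u)=u\ \text{ for }u\ge\tfrac12 .
\]

\begin{theorem}[Lower Bound]\label{thm:lower}
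Let $c_f\ge8$ and $0<\varepsilon\le T$, and suppose that no buyer observes another buyer's valuations. There is a constant $\kappa_N>0$, depending only on $N$, with the following property. If a mechanism has an $\varepsilon$-equilibrium $\sigma$ under $F_0$, then on some other instance it has an $(N+1)\varepsilon$-equilibrium $\sigma'$ with
\[
\reg(\sigma')\ \ge\ \reg(\sigma)+\kappa_N\,T^{2/3}\varepsilon^{1/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We contract $F_0$ on an interval of width about $h$, keeping its mean. This raises the benchmark by an amount of order $h$ per period. A buyer's optimal utility cannot increase under such a contraction. For a well-chosen interval, he loses only about $h^3$ per period by acting as if nothing had changed.

\begin{corollary}[Cube-Root Law]\label{cor:minimax}
Let $c_f\ge8$. Then $\mathcal R(T,\varepsilon)\ge\kappa_NT^{2/3}\varepsilon^{1/3}$ for all $0<\varepsilon\le T$. For $T\ge T_0$ and $CT^{2/5}\log^3T\le\varepsilon\le T$,
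\[
\mathcal R(T,\varepsilon)=\Theta\big(T^{2/3}\varepsilon^{1/3}\big).
\]
\end{corollary}

\begin{remark}
For smaller tolerances our bounds do not match. With constant $\varepsilon$ the lower bound is of order $T^{2/3}$. PLAUD then guarantees $\mathcal O(T^{4/5}\log T)$, and we show only that it is $\widetilde{\mathcal O}(T^{2/5})$-truthful. The optimal rate for exact equilibria remains open, and we do not claim that exact equilibria exist. We also leave open the case of buyers who share their current valuations before they bid.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{al} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Abernethy et~al.(2019)]{abernethy} J.~Abernethy, R.~Cummings, B.~Kumar, J.~Morgenstern, and S.~Taggart. Learning auctions with robust incentive guarantees. \emph{NeurIPS}, 2019.
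\bibitem[Amin et~al.(2013)]{amin13} K.~Amin, A.~Rostamizadeh, and U.~Syed. Learning prices for repeated auctions with strategic buyers. \emph{NeurIPS}, 2013.
\bibitem[Amin et~al.(2014)]{amin14} K.~Amin, A.~Rostamizadeh, and U.~Syed. Repeated contextual auctions with strategic buyers. \emph{NeurIPS}, 2014.
\bibitem[Aoyagi(2003)]{aoyagi} M.~Aoyagi. Bid rotation and collusion in repeated auctions. \emph{Journal of Economic Theory} 112, 2003.
\bibitem[Caillaud and Robert(2005)]{cr} B.~Caillaud and J.~Robert. Implementation of the revenue-maximizing auction by an ignorant seller. \emph{Review of Economic Design} 9, 2005.
\bibitem[Cs\'oka(2025)]{csoka} E.~Cs\'oka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727, 2025.
\bibitem[Cs\'oka et~al.(2024)]{clrt} E.~Cs\'oka, H.~Liu, A.~Rodivilov, and A.~Teytelboym. A collusion-proof efficient dynamic mechanism. SSRN 4419623, 2024.
\bibitem[Escobar and Toikka(2013)]{et} J.~F. Escobar and J.~Toikka. Efficiency in games with Markovian private information. \emph{Econometrica} 81, 2013.
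\bibitem[Foster and Rakhlin(2020)]{fr} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Golrezaei et~al.(2019)]{gjl} N.~Golrezaei, P.~Jaillet, and J.~C.~N. Liang. Incentive-aware contextual pricing with non-parametric market noise. arXiv:1911.03508, 2019.
\bibitem[Golrezaei et~al.(2021)]{gjm} N.~Golrezaei, A.~Javanmard, and V.~Mirrokni. Dynamic incentive-aware learning: Robust pricing in contextual auctions. \emph{Operations Research} 69, 2021.
\bibitem[Jackson and Sonnenschein(2007)]{js} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica} 75, 2007.
\bibitem[Kanoria and Nazerzadeh(2021)]{kn} Y.~Kanoria and H.~Nazerzadeh. Incentive-compatible learning of reserve prices for repeated auctions. \emph{Operations Research} 69, 2021.
\bibitem[Larionov(2023)]{larionov} D.~Larionov. Full surplus extraction from colluding bidders. ZEW Discussion Paper 23-029, 2023.
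\bibitem[Liu et~al.(2018)]{lhw} J.~Liu, Z.~Huang, and X.~Wang. Learning optimal reserve price against non-myopic bidders. \emph{NeurIPS}, 2018.
\bibitem[Maskin(1999)]{maskin} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66, 1999.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1990.
\bibitem[Myerson(1981)]{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem[Radner(1980)]{radner} R.~Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. \emph{Journal of Economic Theory} 22, 1980.
\bibitem[Rakhlin and Sridharan(2014)]{rs} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. \emph{COLT}, 2014.
\bibitem[Shaked and Shanthikumar(2007)]{ss} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
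\bibitem[Skrzypacz and Hopenhayn(2004)]{sh} A.~Skrzypacz and H.~Hopenhayn. Tacit collusion in repeated auctions. \emph{Journal of Economic Theory} 114, 2004.
\bibitem[Strassen(1965)]{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 1965.
\bibitem[Tang and Zeng(2018)]{tz} P.~Tang and Y.~Zeng. The price of prior dependence in auctions. \emph{EC}, 2018.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Appendices\end{center}

Appendix~\ref{app:lit} reviews further literature. Appendix~\ref{app:upper} proves the results of Section~\ref{sec:policy}, and Appendix~\ref{app:lower} proves those of Section~\ref{sec:lower}. Appendix~\ref{app:supp} states the standard facts that we use.

\section{Extended Literature Review}\label{app:lit}

\citet{lhw} and \citet{abernethy} use differential privacy to limit the effect of a bid on future prices. This approach suits buyers who are impatient or who take part in few auctions, whereas ours take part in all of them. \citet{tz} study buyers who commit to bid distributions against a seller who optimizes for those distributions. In PLAUD the commitment is imposed by the seller, as a means of disabling retaliation. \citet{cr} show that an uninformed seller can implement the optimal one-shot auction when the buyers know the distribution. We do not need the buyers to know it.

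\citet{radner} showed that a small tolerance can sustain collusion over a finite horizon, which is one reason to ask for guarantees in approximate equilibria. \citet{larionov} studies a seller without commitment who faces colluding buyers with binary valuations, and constructs equilibria in which she extracts almost the whole surplus.

The density \eqref{eq:igw} is the inverse-gap weighting of \citet{al} and \citet{fr}. We use it to create incentives rather than to gather data. The quadratic offset in \eqref{eq:audit} and its analysis by chaining follow ideas from online regression \citep{rs}. Theorem~\ref{thm:lower} can be read as a quantitative failure of the monotonicity condition of \citet{maskin}.

\section{Appendix for Section \ref{sec:policy}: Proof of Theorem \ref{thm:upper}}\label{app:upper}

We write $c=c_f$ and $\E_t=\E[\cdot\mid\F_t]$. We take $T_0$ large enough that $\tau\ge2$ and $|E_2|\ge T/2$. Two facts about a period $t\in E_2$ are used repeatedly.

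First, given $\F_t$, the pairs $(v_{j,t},\tilde b_{j,t})$ are independent across $j$. Given also these pairs, $p_{i,t}$ has distribution $\mu_{ii,t}$, which does not involve the $i$th pair. In particular, $p_{i,t}$ and $v_{i,t}$ are independent given $\F_t$.

Second, an active buyer has
\begin{equation}\label{eq:loss}
\ell_{i,t}=|v_{i,t}-p_{i,t}|\cdot\big|\I\{b_{i,t}\le p_{i,t}\}-\I\{v_{i,t}\le p_{i,t}\}\big|,
\end{equation}
and an expelled buyer has $\ell_{i,t}=(v_{i,t}-p_{i,t})^+$. With probability $\Delta/N$ the price is uniform on $[0,1]$. Together with \eqref{eq:mean}, this gives
\begin{align}
i\text{ active:}\quad&\E_t\ell_{i,t}\ge\frac\Delta{2N}\E_t(b_{i,t}-v_{i,t})^2,\qquad \E_tq_{i,t}\ge\frac\Delta N\norm{e_i(\cdot|x_t)}^2;\label{eq:iso1}\\
i\text{ expelled:}\quad&\E_t\ell_{i,t}\ge\frac{\Delta}{2N}\E_tv_{i,t}^2\ge\frac\Delta{8c^2N}.\label{eq:iso2}
\end{align}

We now derive the theorem from Lemmas~\ref{lem:honest}--\ref{lem:regret} in three steps. The lemmas are proved afterwards.

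\textbf{(i) Bounding the buyers' losses.} Fix a profile $\sigma$. Let $g_i$ be buyer $i$'s gain from following $\sigma_i$ until the pledges are due and then playing the honest continuation. This deviation does not change his utility in $E_1$. Since pledges are simultaneous, it does not change his rivals' pledges, and so it does not change $V_i$. After the deviation, Lemmas~\ref{lem:honest} and~\ref{lem:utility} give $U_i^+\ge V_i-C\tau$, however the rivals respond. Under $\sigma$, Lemma~\ref{lem:utility} gives $U_i^+\le V_i-L_i/2+C\tau$. Hence the losses under $\sigma$ satisfy
\begin{equation}\label{eq:Lbound}
L_i\le2g_i+C\tau .
\end{equation}

\textbf{(ii) Bounding cumulative regret.} Each of the $(N+1)n$ periods outside $E_2$ contributes at most $1$ in absolute value. For $t\in E_2$ we apply Lemma~\ref{lem:regret} and the inequality $\sqrt{Y_t/\Delta}\le\Delta+Y_t/\Delta^2$. By Lemma~\ref{lem:pledge},
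\[
\sum_{t\in E_2}\E Y_t=\sum_i(L_i+A_i)\le9c\sum_iL_i+8N\tau .
\]
Using \eqref{eq:Lbound} and $\tau/\Delta^2=\Delta T$, we obtain constants $C_1,C_2>0$, depending only on $N$ and $c$, such that every profile satisfies
\begin{equation}\label{eq:linear}
|\reg(\sigma)|\le C_1\Delta T+\frac{C_2}{\Delta^2}\sum_ig_i .
\end{equation}
In an $\varepsilon$-equilibrium $g_i\le\varepsilon$ for all $i$, which proves part (i).

\textbf{(iii) Stability of the truthful profile.} Suppose that all rivals of buyer $i$ are truthful. Their pledges then depend only on the contexts and their own valuations, so $V_i$ does not depend on $i$'s strategy. Truthful bidding maximizes his utility in $E_1$. By Lemma~\ref{lem:utility}, every strategy gives him $U_i^+\le V_i+C\tau$. By Lemmas~\ref{lem:honest} and~\ref{lem:utility}, the truthful strategy gives him $U_i^+\ge V_i-C\tau$. This proves part (ii). \qed

\subsection{Proof of Lemma \ref{lem:honest}}

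We use Lemmas~\ref{lem:est} and~\ref{lem:conc} from Appendix~\ref{app:other}. Let buyer $j$ play the honest continuation. By Lemma~\ref{lem:est}, $\sup e_j^2\le a\Delta^3$ except with probability $T^{-2}$.

Fix $i\in[N]$. Given $\F_s$ and the effective bids of the buyers other than $j$, the measure $\mu_{ij,s}$ is determined and $v_{j,s}$ has cdf $P^\star(\cdot|x_s)$. So Lemma~\ref{lem:conc} applies. Except with probability $T^{-2}$, for all $t\in E_2$ and $w\in\W$,
\[
\sum_{s\le t}\int w(y)\big(\I\{v_{j,s}\le y\}-P^\star(y|x_s)\big)\,\mu_{ij,s}(dy)\le\frac a2\sum_{s\le t}\int w^2\,d\mu_{ij,s}+\frac\tau2 ,
\]
where the sums range over $E_2$. While $j$ is active, $\xi_{j,s}(y)=\I\{v_{j,s}\le y\}-P^\star(y|x_s)-e_j(y|x_s)$. Moreover,
\[
|we_j|\le\frac a2w^2+\frac{e_j^2}{2a}\le\frac a2w^2+\frac{\Delta^3}2 .
\]
Each $\mu_{ij,s}$ has mass at most $1$, so the sum in \eqref{eq:audit} never exceeds $\tau/2+\Delta^3T/2=\tau$. A union bound over $i$ proves the first claim. By \eqref{eq:loss}, $\ell_{j,t}=0$ while $j$ is active, and $\ell_{j,t}\le1$ always. Hence $L_j\le(N+1)/T\le1$. \qed

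\subsection{Proof of Lemma \ref{lem:pledge}}

One period adds at most $2$ to the sum in \eqref{eq:audit}. Therefore, on every sample path, for all $i,j$ and all $w\in\W$,
\begin{equation}\label{eq:active}
\sum_{t\in E_2:\ j\text{ active}}\int\big(w\,\xi_{j,t}-aw^2\big)\,d\mu_{ij,t}\ \le\ \tau+2\ \le\ 2\tau .
\end{equation}

Let $i$ be active in period $t$, and drop the subscripts on $v$, $b$ and $p$. By \eqref{eq:loss}, for every real $\lambda$,
\[
\ell_{i,t}\ \ge\ \lambda\big(\I\{b\le p\}-\I\{v\le p\}\big)-\big(|\lambda|-|v-p|\big)^+ .
\]
Take $\lambda=e_i(p|x_t)/(2c)$. Given $\F_t$ and $p$, the valuation has cdf $P^\star(\cdot|x_t)$ and density at most $c$. So the last term has conditional mean at most $c\lambda^2$, and $\I\{v\le p\}$ has conditional mean $P^\star(p|x_t)$. Since $\I\{b\le p\}-P^\star(p|x_t)=\xi_{i,t}(p)+e_i(p|x_t)$, we get
\[
4c\,\E_t\ell_{i,t}\ \ge\ \E_t\int\big(e_i^2+2e_i\,\xi_{i,t}\big)\,d\mu_{ii,t}.
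\]
Sum over the periods in which $i$ is active, and apply \eqref{eq:active} with $j=i$ and $w=-e_i=S_i-S^\star\in\W$. This gives
\[
4cL_i\ \ge\ (1-2a)A_i-4\tau\ \ge\ A_i/2-4\tau,
\]
which is the first claim.

By \eqref{eq:iso1}, \eqref{eq:iso2} and $|e_i|\le1$, we have $\frac\Delta N\norm{e_i(\cdot|x_t)}^2\le\E_t[q_{i,t}+8c^2\ell_{i,t}]$ whether or not $i$ is active. Summing over $t$ yields $\frac\Delta ND_i\le A_i+8c^2L_i\le16c^2L_i+8\tau$. \qed

\subsection{Proof of Lemma \ref{lem:utility}}

After buyer $j$ is expelled, his effective bids are drawn from $P_j$. Apply Lemma~\ref{lem:conc} to these draws, using the zero measure in the periods in which he is active, and add \eqref{eq:active}. We obtain an event $\mathcal G$ of probability at least $1-N/T^2$ on which, for all $j\ne i$ and $w\in\W$,
\[
\sum_{t\in E_2}\int\big(w\,\xi_{j,t}-aw^2\big)\,d\mu_{ij,t}\le3\tau .
\]
The class $\W$ is symmetric, and $\mu_{ij,t}$ has density at most $1$. So by \eqref{eq:telescope}, on $\mathcal G$ and for all $w\in\W$,
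\begin{equation}\label{eq:prices}
\Big|\sum_{t\in E_2}\int_0^1w\,(G_{i,t}-\bar G_{i,t})\,dy\Big|\le(N-1)\Big(a\sum_{t\in E_2}\norm{w(\cdot|x_t)}^2+3\tau\Big).
\end{equation}
Define
\[
J=\sum_{t\in E_2}\int_0^1S_i\,(\bar G_{i,t}-G_{i,t})\,dy,\qquad \Xi=\sum_{t\in E_2}\int_0^1e_i\,(G_{i,t}-\bar G_{i,t})\,dy .
\]
Both are at most $T$ in absolute value. Taking $w=\Delta S_i$ in \eqref{eq:prices} gives $|J|\le N(a\Delta T+3\Delta^2T)\le K_0$ on $\mathcal G$. Thus the projection in \eqref{eq:credit} has no effect on $\mathcal G$, and $K_i=K_0+J$ there. Taking $w=e_i$ bounds $\Xi$ on $\mathcal G$. The complement of $\mathcal G$ contributes at most $N/T\le1$ to either expectation below, so
\begin{equation}\label{eq:JXi}
\big|\E[K_i-K_0-J]\big|\le1,\qquad |\E\,\Xi|\le(N-1)aD_i+C\tau .
\end{equation}

\emph{Utility in $E_2$.} We have $(v-p)^+=\int_0^1\I\{v>y\}\,\I\{p\le y\}\,dy$, and $v_{i,t}$ is independent of $p_{i,t}$ given $\F_t$. So buyer $i$'s expected utility in $E_2$ is
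\[
\E\sum_{t\in E_2}\int_0^1S^\star G_{i,t}\,dy-L_i\ =\ V_i-L_i+\E\,\Xi-\E[K_0+J].
\]
The equality uses the identity $S^\star G=S^\star\bar G+e_i(G-\bar G)-S_i(\bar G-G)$, which holds because $e_i=S^\star-S_i$.

\emph{Utility in $E_3$.} Let $x\sim\mathcal D$ be independent of everything else. Buyer $i$'s expected utility in $E_3$ is
\[
\E\Big[K_i\,\frac{\int_0^1S^\star(y|x)\,dy}{\int_0^1S_i(y|x)\,dy}\Big].
\]
By \eqref{eq:mean} and $K_i\le2K_0$, this differs from $\E K_i$ by at most
\[
16cN\Delta^2T\,\E\norm{e_i(\cdot|x)}\ \le\ \frac{aT}2\,\E\norm{e_i(\cdot|x)}^2+\frac{128c^2N^2\Delta^4T}{a}\ \le\ aD_i+C\tau .
\]
Here we used $D_i=|E_2|\,\E\norm{e_i(\cdot|x)}^2$ and $|E_2|\ge T/2$.

Adding the two phases and using \eqref{eq:JXi}, we get $|U_i^+-V_i+L_i|\le NaD_i+C\tau$. By Lemma~\ref{lem:pledge},
\[
NaD_i=\frac{\Delta D_i}{32c^2N}\le\frac{L_i}2+\tau ,
\]
and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:regret}}

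Condition on $\F_t$ and suppress $t$ and $x_t$, so that $Y=Y_t$. If some buyer has been expelled, then $Y/\Delta\ge1/(8c^2N)$ by \eqref{eq:iso2}, and the claim is trivial. Assume therefore that all buyers are active. By \eqref{eq:iso1},
\begin{equation}\label{eq:close}
\sum_k\E_t(b_k-v_k)^2\le\frac{2NY}\Delta,\qquad \bar e:=\max_k\norm{e_k}\le\sqrt{\frac{NY}\Delta}.
\end{equation}

\textbf{Step 1: Replacing bids by valuations.} By \eqref{eq:loss} and the density bound, for every $\lambda>0$ the probability that $\I\{b_i>p_i\}\ne\I\{v_i>p_i\}$ is at most $2c\lambda+Y/\lambda$. Optimizing over $\lambda$ shows that it is at most $C\sqrt Y$. So buyer $i$'s expected payment is within $C\sqrt Y$ of
\[
\E_t\big[p_i\,\I\{v_i>p_i\}\big]=\E_t\,\psi(p_i),\qquad\text{where }\psi(p)=pS^\star(p).
\]
Let $p_i^\circ$ be the price he would face, with the same random draws by the seller, if all bids were truthful. Then $|p_i-p_i^\circ|\le\sum_k|b_k-v_k|$, and $\psi$ is $(1+c)$-Lipschitz. By \eqref{eq:close}, the expected revenue is within $C\sqrt{Y/\Delta}$ of $\sum_i\E_t\,\psi(p_i^\circ)$, which is the expected revenue under truthful bids.

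With truthful bids and no isolation, buyer $i$'s payment does not depend on the other reserves. By symmetry its expectation is $1/N$ times the revenue from the common reserve $r_i$. Proposition~\ref{prop:rev} now gives
\begin{equation}\label{eq:step1}
\big|\REV_t-\E_t\rev_t\big|\le C\sqrt{Y/\Delta}+\Delta+\max_i\int\gap_{P^\star}\,dQ_i .
\end{equation}

\textbf{Step 2: Reducing to $N+1$ points.} Let $\err_k(r)=|\rho_{P_k}(r)-\rho_{P^\star}(r)|$. The map $u\mapsto Nu^{N-1}-(N-1)u^N$ has derivative $N(N-1)u^{N-2}(1-u)\in[0,N]$ on $[0,1]$. Hence
\begin{equation}\label{eq:err}
\err_k(r)\le N\bar e+\big|P_k(r)^N-P^\star(r)^N\big|,\qquad\text{and so}\quad\int_0^1\err_k(r)\,dr\le2N\bar e .
\end{equation}
Let $r^\star$ maximize $\rho_{P^\star}$, let $\mathcal S=\{r^\star,\widehat r_1,\dots,\widehat r_N\}$, and let $m=\max_{k\in[N],\,r\in\mathcal S}\err_k(r)$. For every $k$ and $r$,
\begin{equation}\label{eq:gaps}
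\gap_{P^\star}(r)\le\gap_{P_k}(r)+\err_k(r)+m,\qquad \gap_{P_k}(r)\le\gap_{P^\star}(r)+\err_k(r)+m .
\end{equation}
By \eqref{eq:igw}, $\int\gap_{P_{i+1}}\,dQ_i\le\Delta/2$. Also, $Q_i$ consists of an atom in $\mathcal S$ and a part with density at most $1$. The first inequality in \eqref{eq:gaps}, with $k=i+1$, therefore yields
\begin{equation}\label{eq:step2}
\int\gap_{P^\star}\,dQ_i\le\Delta+2m+2N\bar e .
\end{equation}
By \eqref{eq:close}, \eqref{eq:step1} and \eqref{eq:step2}, it remains to show that $m\le C(\Delta+\sqrt{Y/\Delta})$.

\textbf{Step 3: Bounding $m$.} We may assume that $m>\max\{\Delta,2N\bar e\}$. Let $r\in\mathcal S$ be a point at which $m$ is attained. Put $u=P^\star(r)$ and $s=\max_k|e_k(r)|$, and choose $j$ with $|e_j(r)|=s$. By \eqref{eq:err},
\[
m\le2Ns\min\{1,u+s\}^{N-1}.
\]
The last factor is at most $1$, and it is also at most $u^{N-1}+Ns$. Hence
\begin{equation}\label{eq:m}
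m\le2Ns\qquad\text{and}\qquad m^2\le4N^2\big(s^2u^{N-1}+Ns^3\big).
\end{equation}

Let $h=s/(4c)$ and $I=(r+h,r+2h]$. The function $e_j$ is a difference of two nondecreasing $c$-Lipschitz functions, so it is $c$-Lipschitz. It also vanishes at $1$. Therefore $I\subset[0,1)$ and $|e_j|\ge s/2$ on $I$, which implies
\begin{equation}\label{eq:window}
Y\ \ge\ \E_tq_{j,t}\ \ge\ \frac{s^2}4\,\prob(p_j\in I\mid\F_t).
\end{equation}
We bound this probability in two ways.

Isolation alone puts $p_j$ in $I$ with probability $\Delta h/N$. So \eqref{eq:window} gives $s^3\le CY/\Delta$.

Next consider buyer $j$'s reserve. Since $r\in\mathcal S$, the first inequality in \eqref{eq:gaps} gives $\gap_{P^\star}(r)\le2m$. The second then gives $\gap_{P_{j+1}}(r)\le4m$. By \eqref{eq:rho}, $\rho_{P_{j+1}}$ is $2Nc$-Lipschitz. So for $y\in I$,
\[
\Delta+\gap_{P_{j+1}}(y)\le5m+4Nch\le11Ns .
\]
By \eqref{eq:igw}, the reserve falls in $I$ with probability at least $\Delta h/(22Ns)=\Delta/(88cN)$. If, in addition, there is no isolation and all rival bids are at most $r+h$, then $p_j\in I$. By Chebyshev's inequality and \eqref{eq:close}, all rival bids are at most $r+h$ with probability at least
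\[
u^{N-1}-\frac{2NY}{\Delta h^2}=u^{N-1}-\frac{32c^2NY}{\Delta s^2}.
\]
The seller's draws are independent of the bids, and $1-\Delta\ge1/2$. So \eqref{eq:window} gives
\[
Y\ \ge\ \frac{\Delta s^2u^{N-1}-32c^2NY}{704\,cN},
\]
that is, $s^2u^{N-1}\le CY/\Delta$. Substituting both bounds into \eqref{eq:m} gives $m^2\le CY/\Delta$. \qed

\subsection{Other Lemmas for proving Theorem \ref{thm:upper}}\label{app:other}

In this subsection $C'$ denotes constants that may depend on $N,d,B,c_f,\lambda_0$. By \eqref{eq:range}, $\Delta^5T\ge\log^5T$.

\begin{lemma}[Bounding Estimation Errors]\label{lem:est}
If $P=\Est((v_{j,t})_{t\in E_1})$, then $\sup_{x,y}|P(y|x)-P^\star(y|x)|^2\le a\Delta^3$ with probability at least $1-T^{-2}$.
\end{lemma}

\begin{proof}
Let $\delta=\sqrt{\log T/n}$. The contexts and the noise are bounded and independent of each other. By Hoeffding's inequality and Lemma~\ref{lem:dkw}, with probability at least $1-T^{-2}$ the following hold:
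\begin{itemize}
\item the empirical covariance matrix $\widehat\Sigma$ of the contexts is entrywise within $C'\delta$ of the true one;
\item the empirical covariance $\widehat\nu$ between $x_t$ and $z_{j,t}$ has entries of size at most $C'\delta$;
\item the empirical cdf $F_n$ of the $z_{j,t}$ is uniformly within $C'\delta$ of $F$.
\end{itemize}
For $T\ge T_0$ the smallest eigenvalue of $\widehat\Sigma$ is then at least $\lambda_0/2$. Hence $\widehat\beta-\beta=\widehat\Sigma^{-1}\widehat\nu$ has $\ell_1$ norm at most $C'\delta$. The value $\widehat F(y-\langle\widehat\beta,x\rangle)$ lies between the two values $F_n(y-\langle\beta,x\rangle\pm2\norm{\widehat\beta-\beta}_1)$. Since $F$ is $c$-Lipschitz, it is within $C'\delta$ of $P^\star(y|x)$, uniformly in $(x,y)$. Passing to the net at most doubles this error and adds $1/T$. Finally, $\delta^2/(a\Delta^3)\le C'\log T/(\Delta^5T)\le C'/\log^4T$, so the claim holds for $T\ge T_0$.
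\end{proof}

\begin{lemma}[Uniform Concentration of the Audit]\label{lem:conc}
Let $(\mathcal H_s)$ be a filtration and let $P\in\M$ be $\mathcal H_1$-measurable. For $s\le T$, suppose that a context $x_s$ and a measure $\mu_s$ on $[0,1]$ of mass at most $1$ are $\mathcal H_s$-measurable. Suppose also that $y_s$ is $\mathcal H_{s+1}$-measurable and has cdf $P(\cdot|x_s)$ given $\mathcal H_s$. Define
\[
M_t(w)=\sum_{s\le t}\int w(y|x_s)\big(\I\{y_s\le y\}-P(y|x_s)\big)\,\mu_s(dy),\qquad \Lambda_t(w)=\sum_{s\le t}\int w^2\,d\mu_s .
\]
With probability at least $1-T^{-2}$, we have $M_t(w)\le\frac a2\Lambda_t(w)+\frac\tau2$ for all $t\le T$ and all $w\in\W$.
\end{lemma}

\begin{proof}
Fix a bounded measurable $w$. Given $\mathcal H_s$, the $s$th increment of $M(w)$ has mean zero and lies in an interval of length $\int|w|\,d\mu_s\le(\int w^2d\mu_s)^{1/2}$. By Lemma~\ref{lem:ville}, for any $\theta,u>0$,
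\begin{equation}\label{eq:ville}
\prob\big(\exists t:\ M_t(w)>\theta\Lambda_t(w)/8+u/\theta\big)\le e^{-u}.
\end{equation}

For $\gamma\le1$, the $c$-Lipschitz functions from $[-B,1+B]$ to $[0,1]$ have a $\gamma$-net in the supremum norm with at most $e^{C'/\gamma}$ elements. Discretizing also the mean vectors and the coefficients $\alpha,\alpha'$ shows that the same is true of $\M$ and $\W$. Let $\gamma_k=2^{-k}\Delta$, and let $\W_k\subset\W$ be such a $\gamma_k$-net for $0\le k\le\bar k:=\lceil\log_2T\rceil$. For $w\in\W$, let $w_k$ be a nearest point of $\W_k$. Put $u_k=C'/\gamma_k+3\log T$, with $C'$ so large that $e^{C'/\gamma_k}\ge|\W_k||\W_{k-1}|$ for all $k$, where $|\W_{-1}|:=1$.

Apply \eqref{eq:ville} to each element of $\W_0$, with $\theta=2a$ and $u=u_0$. Since $\Lambda_t(w_0)\le2\Lambda_t(w)+2\Delta^2T$, except with probability $T^{-3}$ we have, for all $t$ and $w$,
\[
M_t(w_0)\le\frac a2\Lambda_t(w)+\frac{a\Delta^2T}2+\frac{u_0}{2a}.
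\]
For $k\ge1$, each difference $w_k-w_{k-1}$ has supremum norm at most $3\gamma_k$, so $\Lambda_t(w_k-w_{k-1})\le9\gamma_k^2T$. Apply \eqref{eq:ville} to each such difference, with $u=u_k$ and $\theta=\sqrt{u_k/T}/\gamma_k$. Except with probability $T^{-3}$, this gives $M_t(w_k-w_{k-1})\le3\gamma_k\sqrt{Tu_k}$ for all $t$ and $w$. Lastly, $M_t(w-w_{\bar k})\le T\gamma_{\bar k}\le1$.

We add these bounds and use $a\Delta^2T/2\le\tau/4$. Except with probability $(\bar k+1)T^{-3}\le T^{-2}$,
\[
M_t(w)\le\frac a2\Lambda_t(w)+\frac\tau4+C'\Big(\frac1{\Delta^2}+\frac{\log T}\Delta+\sqrt{\Delta T}+\Delta\sqrt{T\log T}\Big).
\]
Because $\Delta^5T\ge\log^5T$, each of the four terms in parentheses is at most $\tau/\log^2T$. The claim follows for $T\ge T_0$.
\end{proof}

\section{Appendix for Section \ref{sec:lower}: Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $h=\min\{8^{-N}/N,\ (\varepsilon/(2NT))^{1/3}\}$. Let $\phi$ be the piecewise linear function that vanishes outside $[-1,1]$ and takes the values $0,\frac1{16},0,-\frac1{16},0$ at the points $-1,-\frac12,0,\frac12,1$. Then $|\phi'|\le\frac18$, $\int\phi=0$ and $\int|\phi|=\frac1{16}$. For $\zeta\in[\frac14,\frac38]$, let $F_\zeta$ have the quantile function
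\[
\Psi_\zeta(u)=\Psi_0(u)+h\,\phi\Big(\frac{u-\zeta}h\Big).
\]
Since $\Psi_0'\in[\frac14,1]$, we have $\Psi_\zeta'\in[\frac18,\frac98]$. So $F_\zeta$ is supported on $[\frac14,1]$ with density between $\frac89$ and $8$, and it defines an instance.

\textbf{(i) The benchmark increases.} For a quantile function $\Psi$, let $H(u)=(1-u)\Psi(u)$. A truthful buyer who faces the price $\Psi(u)$ pays $H(u)$ in expectation. So the revenue from the common reserve $\Psi(u)$ is
\begin{equation}\label{eq:quantile}
N\Big(H(u)u^{N-1}+(N-1)\int_u^1H(u')\,(u')^{N-2}\,du'\Big),
\end{equation}
whose derivative in $u$ is $NH'(u)u^{N-1}$. Under $F_0$, the function $H$ is constant on $[0,\frac12]$ and decreasing afterwards. Hence every $u\le\frac12$ is optimal.

Take $u=\zeta-h/2\in[\frac18,\frac12]$ and replace $\Psi_0$ by $\Psi_\zeta$. Then \eqref{eq:quantile} increases by at least
\[
N\Big(\frac{8^{1-N}h}{32}-\frac{Nh^2}{16}\Big)\ \ge\ \frac{8^{-N}h}4 .
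\]
So the total benchmark under $F_\zeta$ exceeds that under $F_0$ by at least $8^{-N}hT/4$.

\textbf{(ii) The imitating profile.} Under $F_\zeta$, let each buyer compute the rank $u_{i,t}=F_\zeta(v_{i,t})$ and play $\sigma_i$ as if his valuation were $\Psi_0(u_{i,t})$. Call this profile $\sigma^\zeta$. Ranks, actions and outcomes have the same joint distribution as under $\sigma$ and $F_0$. In particular, the expected revenue is the same.

Let $U_i$ be buyer $i$'s utility under $\sigma$ and $F_0$, and let
\[
X_i(u)=\sum_t\prob(i\text{ wins item }t\mid u_{i,t}=u)\in[0,T].
\]
This function does not depend on $\zeta$. Buyer $i$'s utility under $\sigma^\zeta$ and $F_\zeta$ is $U_i+\Gamma_i(\zeta)$, where
\[
\Gamma_i(\zeta)=\int_0^1h\,\phi\Big(\frac{u-\zeta}h\Big)X_i(u)\,du .
\]
The integral $\int_{1/4}^{3/8}h\,\phi((u-\zeta)/h)\,d\zeta$ is at most $h^2/16$ in absolute value. It vanishes unless $u$ is within $h$ of $\frac14$ or $\frac38$. Hence the average of $\Gamma_i$ over $\zeta\in[\frac14,\frac38]$ is at least $-8\cdot4h\cdot T\cdot h^2/16=-2h^3T$.

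\textbf{(iii) No deviation earns more than $U_i+\varepsilon$.} The function $\phi$ is first positive and then negative, and it has integral zero. So $\int_u^1(\Psi_\zeta-\Psi_0)\le0$ for all $u$, with equality at $u=0$. By Lemma~\ref{lem:strassen}, there is a coupling of $v\sim F_\zeta$ and $v^0\sim F_0$ with $\E[v^0\mid v]=v$.

Let $\sigma_i'$ be any strategy against $\sigma^\zeta_{-i}$ under $F_\zeta$. Under $F_0$, buyer $i$ can simulate it against $\sigma_{-i}$. On seeing his valuation $v^0_t$, he privately draws $v_t$ from its conditional distribution in the coupling and passes $v_t$ to $\sigma_i'$. His rivals do not observe his valuations. So the sequence $(v_t)$, the actions and the outcomes have the same joint distribution as under $(\sigma_i',\sigma^\zeta_{-i})$ and $F_\zeta$.

The outcomes depend on $(v_t^0)$ only through $(v_t)$. Therefore
\[
\E\big[v_t^0\,\I\{i\text{ wins item }t\}\big]=\E\big[v_t\,\I\{i\text{ wins item }t\}\big],
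\]
and the two strategies yield the same utility. Since $\sigma$ is an $\varepsilon$-equilibrium, this utility is at most $U_i+\varepsilon$.

\textbf{(iv) Choosing $\zeta$.} By (ii) and (iii), buyer $i$ gains at most $\varepsilon-\Gamma_i(\zeta)$ by deviating from $\sigma^\zeta$. This quantity is nonnegative, because (iii) also applies to $\sigma_i^\zeta$ itself. The average over $\zeta$ of $\sum_i(\varepsilon-\Gamma_i(\zeta))$ is at most $N\varepsilon+2Nh^3T\le(N+1)\varepsilon$. So for some $\zeta$ the profile $\sigma^\zeta$ is an $(N+1)\varepsilon$-equilibrium under $F_\zeta$. By (i) and (ii),
\[
\reg(\sigma^\zeta)\ge\reg(\sigma)+8^{-N}hT/4 .
\]
Since $\varepsilon\le T$, we have $h\ge(8^{-N}/N)(\varepsilon/T)^{1/3}$. The theorem follows with $\kappa_N=64^{-N}/(4N)$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Consider an $\varepsilon$-truthful policy, and let $\sigma$ be the truthful profile under $F_0$. The virtual valuation of $F_0$ is $(2y-1)^+$, which is nondecreasing. Given the past, the context and the seller's draws, each period is a truthful and individually rational auction. So Lemma~\ref{lem:myerson} gives $\reg(\sigma)\ge0$, and Theorem~\ref{thm:lower} gives the lower bound.

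For the upper bound, let $C$ be the constant in Theorem~\ref{thm:upper}(ii), and run PLAUD with
\[
\Delta=\min\Big\{\Big(\frac{\varepsilon}{CT}\Big)^{1/3},\ \frac1{16c_fN}\Big\}.
\]
If $\varepsilon\ge CT^{2/5}\log^3T$ and $T\ge T_0$, then \eqref{eq:range} holds and the policy is $\varepsilon$-truthful. Since $\varepsilon\le T$, the parameter $\Delta$ is within a constant factor of $(\varepsilon/T)^{1/3}$. By Theorem~\ref{thm:upper}(i), every $(N+1)\varepsilon$-equilibrium has regret $\mathcal O(T^{2/3}\varepsilon^{1/3})$. \qed

\section{Supplementary Lemmas}\label{app:supp}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz Inequality; \citealp{massart}]\label{lem:dkw}
If $F_n$ is the empirical cdf of $n$ independent draws from $F$, then $\prob(\sup_y|F_n(y)-F(y)|>\gamma)\le2e^{-2n\gamma^2}$ for all $\gamma>0$.
\end{lemma}

\begin{lemma}[Hoeffding's Lemma and Ville's Inequality]\label{lem:ville}
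Let $M_t$ be a martingale with $M_0=0$ whose $s$th increment lies in a predictable interval of length $R_s$. For $\theta>0$, the process $\exp(\theta M_t-\frac{\theta^2}8\sum_{s\le t}R_s^2)$ is a supermartingale. The probability that it ever exceeds $e^u$ is therefore at most $e^{-u}$.
\end{lemma}

\begin{lemma}[Martingale Coupling; \citealp{strassen}; {\citealp[Section 3.A]{ss}}]\label{lem:strassen}
Let $\Psi$ and $\Psi_0$ be quantile functions of bounded random variables. Suppose that $\int_u^1\Psi\le\int_u^1\Psi_0$ for all $u\in[0,1]$, with equality at $u=0$. Then there is a pair $(v,v^0)$ with these respective quantile functions such that $\E[v^0\mid v]=v$.
\end{lemma}

\begin{lemma}[Optimal Auctions; \citealp{myerson}]\label{lem:myerson}
Suppose that valuations are independent draws from a cdf $F$ with a positive continuous density $f$ on a bounded interval, and that the virtual valuation $y-(1-F(y))/f(y)$ is nondecreasing. Then a second-price auction with a common reserve maximizes expected revenue among all incentive compatible and individually rational auctions.
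\end{lemma}

\end{document}
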